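\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\tnorm}[1]{\left|\!\left|\!\left| #1 \right|\!\right|\!\right|}
\newcommand{\ta}{\tilde a}
\newcommand{\Cov}{C_{\mathrm{ov}}}
\DeclareMathOperator{\cond}{cond}

\title{A Short Proof of the Condition Number Bound for the\\
Dominant-Component Two-Level Preconditioner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Li and Leung proposed a two-level overlapping preconditioner for
implicit time steps of high-contrast diffusion problems. Its coarse space
contains only the high-permeability basis functions of the relaxed nonlocal
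multicontinuum (NLMC) method. We give a shorter proof of their condition
number bound. In place of their coarse projection, we multiply each basis
function by a local average and sum. The remainder then solves an explicit
equation, and one application of the Cauchy--Schwarz inequality controls it.
Under their overlap, interpolation and weighted Poincar\'e assumptions, the
condition number is at most
$C(1+H^2/(\kappa_{\min}\Delta t))\max\{1,\kappa_0\Delta t/H^2\}$.
Here $H$ is the coarse mesh size, $\Delta t$ is the time step,
$\kappa_{\min}$ is the least permeability, and $\kappa_0$ bounds the
background permeability. For $\Delta t\sim H^2$ and a background of order
one, this is their contrast-independent bound. An example shows that the lower
bound on $\kappa_{\min}$, which is tacit in the original proof, cannot be
omitted.
\end{abstract}

\section{Introduction}
Flow in fractured rock and heat conduction in composites are often governed by
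coefficients that are very large on thin channels and moderate elsewhere. A
mesh that resolves the channels leads to large linear systems whose
conditioning worsens with the contrast. A robust solver has to account for
functions that are nearly constant along a channel, since they have little
energy and are expensive to cut off.

Multiscale methods build such functions into a coarse basis. The constraint
energy minimizing generalized multiscale finite element method (CEM-GMsFEM)
\cite{CEM} minimizes energy subject to exact or penalized moment conditions.
The nonlocal multicontinuum (NLMC) method \cite{NLMC} takes these moments to be
averages over the channels and over the background. For parabolic problems,
partially explicit schemes treat only the dominant multiscale modes implicitly
\cite{CELV}.

Multiscale spaces also serve as coarse spaces in overlapping Schwarz methods
\cite{TW}. For elliptic problems, contrast-independent bounds were obtained
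with local spectral spaces in \cite{GE} and with relaxed CEM spaces in
\cite{GCEL,WCK,XCF}. Additive Schwarz methods for parabolic problems were
analyzed by Cai \cite{Cai}. With moderate coefficients, it is classical that
the mass matrix can replace the coarse solver when the time step is small.

In this paper, we consider the matrix $\widetilde A=M+\Delta t A$ of an
implicit Euler step for
\begin{equation}\label{eq:pde}
 \partial_tu-\nabla\cdot(\kappa\nabla u)=f .
\end{equation}
The relaxed NLMC space splits into a high-permeability part $V_{H,1}$ and a
background part $V_{H,2}$. The main theorem of Wang, Li and Leung
\cite[Theorem~5]{WLL} states that $V_{H,1}$ alone gives a condition number
independent of the mesh sizes and the contrast when
$c_tH^2\le\Delta t\le C_tH^2$. The setting is that of
Assumptions~\ref{ass:dd} and~\ref{ass:poincare} below, with a background
permeability of order one. Their proof, the only earlier one known to us, uses
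a projection $P_1$ onto $V_{H,1}$ that reproduces the channel averages. It
adapts the kind of splitting used for elliptic problems in
\cite[Lemma~4.1]{WCK}. It needs the moment and energy identities of $P_1$, a
Poincar\'e estimate for $u-P_1u$ on each channel, and separate energy and $L^2$
stability estimates for $P_1$ \cite[(4.1)--(4.3), Lemmas~2--4]{WLL}.

Our observation is that the averages need not be reproduced, because the
penalty term that defines the basis already controls the mismatch. Write the
penalty matrix as $S=S_1+S_2$, with $S_1$ acting on the channels and $S_2$ on
the background. Then
\begin{equation}\label{eq:idea}
 u=(A+S)^{-1}S_1u+(A+S)^{-1}(A+S_2)u .
\end{equation}
The first term lies in $V_{H,1}$ by definition. The $(A+S)$-norm of the second
term is at most the $(A+S_2)$-norm of $u$. This one estimate feeds directly
into the standard Schwarz argument, so $P_1$ and all the facts about it listed
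above drop out. The proof also gives an explicit bound for every $\Delta t$.

The operators in \eqref{eq:idea} have precedents. Ye and Chung
\cite[(11), (20)]{YC} use $(A+S)^{-1}A$ to correct boundary data and
$(A+S)^{-1}S$ to parametrize the coarse space. The hybrid preconditioners of
\cite{GCEL,XCF} combine solves for $A+S$ with a Galerkin coarse correction. Our
contribution is to use \eqref{eq:idea} itself as the coarse--fine splitting in
the Schwarz analysis.

Sections~\ref{sec:prelim} and~\ref{sec:coarse} recall the preconditioner and
the coarse space. Section~\ref{sec:main} proves the main theorem, and then
treats inexact bases and enriched coarse spaces. Section~\ref{sec:example},
which the proof does not use, shows why $\kappa_{\min}$ must enter the bound.

\section{Preliminary}\label{sec:prelim}
Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded polyhedral domain. We
consider \eqref{eq:pde} with zero Dirichlet data and a measurable coefficient
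satisfying $0<\kappa_{\min}\le\kappa\le\kappa_{\max}$. The $L^2(\Omega)$ inner
product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$.

\subsection{The fully discretized scheme}
Let $V_h$ be the space of continuous piecewise linear functions on a simplicial
mesh $\mathcal T^h$, and let $V_{h,0}=V_h\cap H_0^1(\Omega)$. Let
$\mathcal T^H$ be a coarse partition with mesh size $H$. Define
\[
 a(u,v)=\int_\Omega\kappa\nabla u\cdot\nabla v,\qquad
 s(u,v)=H^{-2}\int_\Omega\kappa uv,\qquad
 \ta(u,v)=(u,v)+\Delta t\,a(u,v),
\]
with induced norms $\|\cdot\|_a$, $\|\cdot\|_s$ and $\|\cdot\|_{\ta}$. Each
time step requires a solve with the matrix $\widetilde A=M+\Delta tA$ of $\ta$
on $V_{h,0}$. We also write
\[
 \theta=\Delta t/H^2,\qquad
 \tnorm{v}^2=\|v\|^2+\Delta t\,\|v\|_a^2+\Delta t\,\|v\|_s^2 .
\]

\subsection{Two-level overlapping preconditioner}
Cover $\Omega$ by subdomains $\omega_1,\dots,\omega_N$ that are unions of fine
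elements. Let $V_i$ consist of the functions in $V_{h,0}$ that vanish outside
$\omega_i$, and let $V_0\subset V_{h,0}$ be a coarse space. If the columns of
$R_i^T$ form a basis of $V_i$, the preconditioned matrix is
\[
 T=\sum_{i=0}^NR_i^T\bigl(R_i\widetilde AR_i^T\bigr)^{-1}R_i\widetilde A
  =\sum_{i=0}^NQ_i ,
\]
where $Q_i$ is the $\ta$-orthogonal projection onto $V_i$. Thus $T$ is
self-adjoint with respect to $\ta$, and
$\cond(T)=\lambda_{\max}(T)/\lambda_{\min}(T)$. We use the following standing
conditions of \cite[Sections~3.2 and~4.1]{WLL}.

\begin{assumption}\label{ass:dd}
Each point lies in at most $\Cov$ subdomains. There are $\chi_i\in V_h$,
vanishing outside $\omega_i$, with
\[
 \sum_i\chi_i=1,\qquad\sum_i\chi_i^2\le1,\qquad|\nabla\chi_i|\le C_\chi H^{-1}.
\]
The nodal interpolant satisfies $\|I_hv\|\le C_I\|v\|$ and
$\|I_hv\|_a\le C_I\|v\|_a$ for all continuous piecewise quadratic $v$.
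\end{assumption}

The $L^2$ bound for $I_h$ holds on every simplicial mesh, by mapping to a
reference element. The energy bound follows in the same way if the mesh is
shape regular and $\kappa$ is constant on each fine element.

\section{The construction of coarse space}\label{sec:coarse}
Each $K\in\mathcal T^H$ is divided into disjoint high-permeability regions
$K_h^j$ and a background $K_l=K\setminus\bigcup_jK_h^j$ on which
$\kappa\le\kappa_0$. We call these sets continua and discard those of measure
zero. Let $\mathcal D_1$ be the family of all $K_h^j$, let $\mathcal D_2$ be
the family of all $K_l$, and put $\Omega_l=\bigcup_KK_l$. Define
\[
 \bar u_D=\frac{\int_D\kappa u}{\int_D\kappa},\qquad
 \pi_ju=\sum_{D\in\mathcal D_j}\bar u_D\mathbf 1_D\quad(j=1,2),\qquad
 \pi=\pi_1+\pi_2 .
\]
The maps $\pi_1$, $\pi_2$ and $\pi$ are $s$-orthogonal projections. The next
condition is the hypothesis \cite[(3.1)]{WLL}, summed over the coarse elements.

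\begin{assumption}\label{ass:poincare}
$\|v-\pi v\|_s^2\le C_\pi\|v\|_a^2$ for all $v\in V_{h,0}$.
\end{assumption}

Let $b(u,v)=a(u,v)+s(\pi u,\pi v)$, with norm $\|\cdot\|_b$ and matrix $A+S$.
The relaxed NLMC basis function $\phi_D\in V_{h,0}$ of a continuum $D$
minimizes $\|\phi\|_a^2+\|\pi\phi-\mathbf 1_D\|_s^2$. That is,
\begin{equation}\label{eq:basis}
 b(\phi_D,v)=s(\mathbf 1_D,\pi v)\qquad\text{for all }v\in V_{h,0}.
\end{equation}
We set $V_{H,j}=\operatorname{span}\{\phi_D:D\in\mathcal D_j\}$ for $j=1,2$.

In \cite{WLL} it is further assumed that each $K_h^j$ satisfies its own
Poincar\'e inequality and that $\kappa$ varies there by at most a factor
$\eta_0$. These conditions help to verify Assumption~\ref{ass:poincare}, but
our proof does not use them.

\section{Fast scale preconditioner}\label{sec:main}
Following \cite{WLL}, we distinguish two choices of coarse space.
\begin{itemize}
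\item \textbf{Case 1}: $V_0=V_{H,1}$, intended for $\Delta t\sim H^2$.
\item \textbf{Case 2}: $V_0=V_{H,1}+W_H$ with an additional space $W_H$,
intended for larger time steps.
\end{itemize}

\subsection{The condition number for Case 1}
We begin with the classical Schwarz argument \cite[Chapters~2 and~3]{TW},
written in the norm $\tnorm{\cdot}$ as in \cite[(4.15)]{WLL}. It applies to any
coarse space, and we include the proof for completeness.

\begin{lem}\label{lem:schwarz}
Let Assumption~\ref{ass:dd} hold and let $\Gamma\ge1$. Suppose that for every
$u\in V_{h,0}$ there is $u_0\in V_0$ with
$\tnorm{u-u_0}^2\le\Gamma\|u\|_{\ta}^2$. Then $\cond(T)\le C\Gamma$, where $C$
depends only on $\Cov$, $C_\chi$ and $C_I$.
\end{lem}

\begin{proof}
Let $w=u-u_0$ and $u_i=I_h(\chi_iw)\in V_i$ for $i\ge1$, so that
$u=\sum_{i\ge0}u_i$. By the product rule,
\begin{equation}\label{eq:local}
 \sum_{i\ge1}\|u_i\|_{\ta}^2
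 \le C_I^2\bigl(\|w\|^2+2\Delta t\|w\|_a^2+2\Cov C_\chi^2\Delta t\|w\|_s^2\bigr)
 \le C\tnorm{w}^2 .
\end{equation}
Since $\|u_0\|_{\ta}\le\|u\|_{\ta}+\tnorm{w}$, we get
$\sum_{i\ge0}\|u_i\|_{\ta}^2\le C\Gamma\|u\|_{\ta}^2$. Now
$\ta(Tu,u)=\sum_{i\ge0}\|Q_iu\|_{\ta}^2$, so
\[
 \|u\|_{\ta}^2=\sum_{i\ge0}\ta(Q_iu,u_i)
 \le\ta(Tu,u)^{1/2}\,(C\Gamma)^{1/2}\|u\|_{\ta}.
\]
Hence $\lambda_{\min}(T)\ge(C\Gamma)^{-1}$. For $i\ge1$, $Q_iu$ vanishes
outside $\omega_i$, so $\|Q_iu\|_{\ta}$ is at most the $\ta$-norm of $u$ over
$\omega_i$. Hence $\lambda_{\max}(T)\le1+\Cov$.
\end{proof}

We can now prove the main theorem. Its last assertion is
\cite[Theorem~5]{WLL}.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:dd} and~\ref{ass:poincare} hold and let $V_0=V_{H,1}$.
For every $\Delta t>0$,
\begin{equation}\label{eq:main}
 \cond(T)\le C\Gamma,\qquad
 \Gamma=(1+C_\pi)\Bigl(1+\frac1{\kappa_{\min}\theta}\Bigr)
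 \max\{1,\kappa_0\theta\},
\end{equation}
where $C$ depends only on $\Cov$, $C_\chi$ and $C_I$. In particular, if
$c_tH^2\le\Delta t\le C_tH^2$ and $\kappa_0$ and $\kappa_{\min}^{-1}$ are
uniformly bounded, then $\cond(T)=O(1)$ independently of $h$, $H$ and the
contrast.
\end{thm}

\begin{proof}
Given $u\in V_{h,0}$, take
\[
 u_0=\sum_{D\in\mathcal D_1}\bar u_D\,\phi_D\in V_{H,1},\qquad w=u-u_0 .
\]
By \eqref{eq:basis}, $b(u_0,v)=s(\pi_1u,\pi v)$. Subtracting this from $b(u,v)$
gives
\begin{equation}\label{eq:identity}
 b(w,v)=a(u,v)+s(\pi_2u,\pi v)\qquad\text{for all }v\in V_{h,0}.
\end{equation}
By the Cauchy--Schwarz inequality, the right-hand side is at most
$(\|u\|_a^2+\|\pi_2u\|_s^2)^{1/2}\|v\|_b$. Also
$\|\pi_2u\|_s^2\le\|\mathbf 1_{\Omega_l}u\|_s^2\le\kappa_0H^{-2}\|u\|^2$.
Taking $v=w$, we obtain
\begin{equation}\label{eq:key}
 \Delta t\,\|w\|_b^2\le\Delta t\,\|u\|_a^2+\kappa_0\theta\|u\|^2
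 \le\max\{1,\kappa_0\theta\}\,\|u\|_{\ta}^2 .
\end{equation}
Orthogonality of $\pi$ and Assumption~\ref{ass:poincare} give
$\|w\|_s^2\le\|\pi w\|_s^2+C_\pi\|w\|_a^2$, and $\kappa\ge\kappa_{\min}$ gives
$\|w\|^2\le H^2\kappa_{\min}^{-1}\|w\|_s^2$. Therefore
\begin{equation}\label{eq:norms}
 \tnorm{w}^2
 \le\Bigl(1+\frac1{\kappa_{\min}\theta}\Bigr)\Delta t
   \bigl(\|w\|_a^2+\|w\|_s^2\bigr)
 \le(1+C_\pi)\Bigl(1+\frac1{\kappa_{\min}\theta}\Bigr)\Delta t\,\|w\|_b^2 .
\end{equation}
Thus $\tnorm{w}^2\le\Gamma\|u\|_{\ta}^2$, and Lemma~\ref{lem:schwarz} applies.
\end{proof}

\begin{remark}
The idea of bounding $\pi_2u$ by the mass term is taken from
\cite[(4.5)]{WLL}. There it estimates the coarse component $P_1u$, in a norm
without the $\pi_1$ term. In \eqref{eq:key} it estimates the remainder in the
full $b$-norm, which is why no further argument is needed on the channels or in
$L^2$.

The statement of \cite[Theorem~5]{WLL} does not mention $\kappa_{\min}$. Its
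proof uses a bound on $\kappa_{\min}^{-1}$ in the display preceding
\cite[(4.6)]{WLL}, where an unweighted norm is estimated by $\kappa$-weighted
ones. Proposition~\ref{prop:example} shows that the statement is false without
this normalization, so nothing is lost by making it explicit.
\end{remark}

\begin{remark}
On a shape-regular mesh, the energy stability of $I_h$ need not be assumed,
even if $\kappa$ varies within fine elements. Consider a fine simplex with
vertices $z$ and barycentric coordinates $\lambda_z$. At each of its points
$x$,
\[
 \nabla I_h(\chi_iw)
 =w(x)\nabla\chi_i+\sum_z\chi_i(z)\bigl(w(z)-w(x)\bigr)\nabla\lambda_z .
\]
Hence $|\nabla u_i|\le C(H^{-1}|w|+|\nabla w|)$ pointwise in $\omega_i$.
Squaring, integrating against $\kappa$ and summing over $i$ gives the bound
$C\tnorm{w}^2$ in \eqref{eq:local}, with $C$ now depending on the shape
regularity.
\end{remark}

In practice the basis is computed iteratively. The next result contains
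\cite[Theorem~6]{WLL}, since its hypothesis follows from
\cite[Assumption~1]{WLL} with $\varepsilon=\varepsilon_*<1$.

\begin{thm}\label{thm:inexact}
Let Assumptions~\ref{ass:dd} and~\ref{ass:poincare} hold. Let
$V_0\subset V_{h,0}$ be a space such that for every $v\in V_{H,1}$ there is
$\hat v\in V_0$ with $\tnorm{v-\hat v}\le\varepsilon\|v\|_{\ta}$. Then
$\cond(T)\le C(1+2\varepsilon)^2\Gamma$, with $C$ and $\Gamma$ as in
\eqref{eq:main}.
\end{thm}

\begin{proof}
The function $u_0$ in the previous proof satisfies
$\|u_0\|_{\ta}\le2\sqrt\Gamma\|u\|_{\ta}$. Hence
\[
 \tnorm{u-\hat u_0}\le\tnorm{u-u_0}+\varepsilon\|u_0\|_{\ta}
 \le(1+2\varepsilon)\sqrt\Gamma\,\|u\|_{\ta},
\]
and Lemma~\ref{lem:schwarz} applies.
\end{proof}

\subsection{The condition number for Case 2}
With the full NLMC space, the same splitting needs no upper bound on
$\Delta t$. This is part (i) below. Part (ii) is \cite[Theorem~7]{WLL}, with
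essentially its original proof.

\begin{thm}\label{thm:case2}
Let Assumption~\ref{ass:dd} hold, let $V_0=V_{H,1}+W_H$ and $\Delta t>0$, and
let $C$ be the constant of Lemma~\ref{lem:schwarz}.
\begin{enumerate}
\item[(i)] If $W_H=V_{H,2}$ and Assumption~\ref{ass:poincare} holds, then
$\cond(T)\le C(1+C_\pi)\bigl(1+(\kappa_{\min}\theta)^{-1}\bigr)$.
\item[(ii)] If a map $I_0:V_{h,0}\to V_0$ satisfies
$\|I_0u\|_{\ta}\le C_0\|u\|_{\ta}$ and
$\|u-I_0u\|_s^2\le C_A\|u-I_0u\|_a^2$ for all $u$, then
$\cond(T)\le C(1+C_A)(1+C_0)^2$.
\end{enumerate}
\end{thm}

\begin{proof}
For (i), take $u_0=\sum_{D\in\mathcal D_1\cup\mathcal D_2}\bar u_D\phi_D$ and
$w=u-u_0$. The $\pi_2$ term disappears from \eqref{eq:identity}, so
$\Delta t\|w\|_b^2\le\|u\|_{\ta}^2$, while \eqref{eq:norms} is unchanged. For
(ii), $w=u-I_0u$ satisfies
$\tnorm{w}^2\le(1+C_A)\|w\|_{\ta}^2\le(1+C_A)(1+C_0)^2\|u\|_{\ta}^2$. In both
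cases Lemma~\ref{lem:schwarz} gives the result.
\end{proof}

\section{An example with a thin channel}\label{sec:example}
We show that the lower bound on $\kappa_{\min}$ in Theorem~\ref{thm:main} is
needed for the result itself, whatever the method of proof.

Divide $\Omega=(0,1)^2$ into coarse squares of side $H=1/8$, and let
$\Delta t=H^2$. Let $\omega_i$ be the $i$-th square together with all squares
touching it. The fine mesh consists of squares of side $h=H/n$, $n\ge2$, cut
along parallel diagonals. Cutting the coarse squares in the same way gives
coarse hat functions that belong to $V_h$. Assign each hat function to one
square containing its node, and let $\chi_i$ be the sum of those assigned to
the $i$-th square. Set
\[
 F=(\tfrac14,\tfrac34)\times(\tfrac12,\tfrac12+h),\qquad
 \kappa=h^{-4}\ \text{in }F,\qquad
 \kappa=h^2\ \text{in }\Omega_l=\Omega\setminus F .
\]
The high-permeability continua are the four nonempty sets $K\cap F$. All
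continua are rectangles on which $\kappa$ is constant. Hence
Assumptions~\ref{ass:dd} and~\ref{ass:poincare} and the further conditions of
\cite{WLL} hold uniformly in $h$, with $\kappa_0=\eta_0=1$.

\begin{prop}\label{prop:example}
In this example, with $V_0=V_{H,1}$, there is $c>0$ such that
$\cond(T)\ge c/h$ for all sufficiently small $h$.
\end{prop}

\begin{proof}
All constants are independent of $h$. Let $u\in V_{h,0}$ equal $1$ at the nodes
in $\overline F$ and $0$ at the other nodes. Its support has area $O(h)$, and
$\nabla u=0$ in $F$, so $\|u\|_{\ta}^2\le Ch$. We claim that every splitting
$u=\sum_{i\ge0}u_i$ with $u_i\in V_i$ has
$E:=\sum_{i\ge0}\|u_i\|_{\ta}^2\ge c$.

We may suppose $E\le1$. Then $|\nabla u_i|\le Ch$ on each fine triangle in $F$.
For $i\ge1$, $u_i$ vanishes somewhere in $F$, because $F$ has length $4H$ and
$\omega_i$ has width at most $3H$. Thus $|u_i|\le Ch$ on $\overline F$. As
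$N=64$, it follows that $|u_0-1|\le Ch$ on $\overline F$.

Let $\zeta$ be the sum of the interior coarse hat functions, so that $\zeta=1$
on $\overline F$. Let $g\in V_{h,0}$ agree with $u_0$ at the nodes in
$\overline F$ and with $\zeta$ at the other nodes. The nodal values of
$g-\zeta$ are $O(h)$, so $|g|+|\nabla g|\le C$. Since $u_0\in V_{H,1}$ and
$u_0-g$ vanishes on $F$, \eqref{eq:basis} gives $b(u_0,u_0-g)=0$. Only
$\Omega_l$ contributes to this identity. Dividing it by $h^2$ and using the
Cauchy--Schwarz inequality, we find
\[
 \|\nabla u_0\|_{L^2(\Omega_l)}^2+H^{-2}\|\pi_2u_0\|^2
 \le\|\nabla g\|_{L^2(\Omega_l)}^2+H^{-2}\|\pi_2g\|^2\le C .
\]
Now integrate $\partial_y(u_0^2)$ from $y=0$ to $y=1/2$. For small $h$,
\[
 \frac14\le\int_{1/4}^{3/4}u_0(x,\tfrac12)^2\,dx
 \le2\|u_0\|\,\|\nabla u_0\|_{L^2(\Omega_l)}\le C\sqrt E ,
\]
which proves the claim.

The splitting $u_i=Q_iT^{-1}u$ has
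$E=\ta(T^{-1}u,u)\le Ch/\lambda_{\min}(T)$. Therefore
$\lambda_{\min}(T)\le Ch$. Finally, $\lambda_{\max}(T)\ge1$, since $T$ is a sum
of orthogonal projections that are not all zero.
\end{proof}

Replacing $(\kappa,\Delta t)$ by $(h^{-2}\kappa,h^2\Delta t)$ changes neither
$\ta$ nor $V_{H,1}$. The rescaled example has $\kappa_{\min}=1$, admits
$\kappa_0=2$, and has $\Delta t=h^2H^2$. So the lower bound
$\Delta t\ge c_tH^2$ cannot be omitted either.

\section{Conclusion}
We have reproved the condition number bound of Wang, Li and Leung without a
coarse projection. When the channel averages of $u$ are used as coefficients of
the relaxed NLMC basis, the remainder satisfies \eqref{eq:identity}, and
testing this equation with the remainder gives the estimate that the Schwarz
argument requires. Under Assumptions~\ref{ass:dd} and~\ref{ass:poincare}, the
resulting bound is explicit in $\Delta t/H^2$, $\kappa_0$ and $\kappa_{\min}$.
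The same splitting covers sufficiently accurate inexact bases and the full NLMC
space.

\begin{thebibliography}{99}
\bibitem{Cai} X.-C. Cai, \emph{Additive Schwarz algorithms for parabolic
convection-diffusion equations}, Numer. Math., 60 (1991), pp.~41--61.

\bibitem{CEM} E.~T. Chung, Y. Efendiev, and W.~T. Leung, \emph{Constraint
energy minimizing generalized multiscale finite element method}, Comput.
Methods Appl. Mech. Engrg., 339 (2018), pp.~298--319.

\bibitem{CELV} E.~T. Chung, Y. Efendiev, W.~T. Leung, and P.~N. Vabishchevich,
\emph{Contrast-independent partially explicit time discretizations for
multiscale flow problems}, arXiv:2101.04863, 2021.

\bibitem{NLMC} E.~T. Chung, Y. Efendiev, W.~T. Leung, M. Vasilyeva, and
Y. Wang, \emph{Non-local multi-continua upscaling for flows in heterogeneous
fractured media}, J. Comput. Phys., 372 (2018), pp.~22--34.

\bibitem{GCEL} J. Galvis, E.~T. Chung, Y. Efendiev, and W.~T. Leung, \emph{On
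overlapping domain decomposition methods for high-contrast multiscale
problems}, arXiv:1705.09004, 2017.

\bibitem{GE} J. Galvis and Y. Efendiev, \emph{Domain decomposition
preconditioners for multiscale flows in high-contrast media}, Multiscale Model.
Simul., 8 (2010), pp.~1461--1483.

\bibitem{TW} A. Toselli and O. Widlund, \emph{Domain Decomposition Methods:
Algorithms and Theory}, Springer Ser. Comput. Math. 34, Springer, Berlin, 2005.

\bibitem{WCK} J. Wang, E.~T. Chung, and H.~H. Kim, \emph{A two-level
overlapping Schwarz method with energy-minimizing multiscale coarse basis
functions}, arXiv:1901.00112, 2019.

\bibitem{WLL} Y. Wang, Y. Li, and W.~T. Leung, \emph{A two-level preconditioner
based on dominant components for time-dependent multiscale high-contrast
problem}, arXiv:2608.27958, 2026.

\bibitem{XCF} W. Xie, E.~T. Chung, and S. Fu, \emph{A localized multiscale
hybrid Schwarz preconditioner for heterogeneous Darcy flow}, arXiv:2612.24414,
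2026.

\bibitem{YC} C. Ye and E.~T. Chung, \emph{Constraint energy minimizing
generalized multiscale finite element method for inhomogeneous boundary value
problems with high contrast coefficients}, arXiv:2201.04834, 2022.
\end{thebibliography}
\end{document}
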